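# Global Stability of Hopping on Deformable Terrain: An Exact Massless-Foot Criterion and an Extension to Light Feet on Soft Legs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot hopping on plastic ground can be trapped by the hole it makes, so a locally stable gait need not recover from every landing. We study this problem in the monopod model of Lynch, Pusey, Gart, Umbanhowar, and Lynch, whose stability theorem concerns a closed-form energy map for a massless foot. We prove that this map has a globally stable fixed point of positive energy if and only if it is nonnegative everywhere and positive at zero. No eigenvalue hypothesis is needed. We then treat the full hybrid model, with force ratio $\phi>1$, leg-to-ground stiffness ratio $\kappa<1$, and sufficiently small foot-to-body mass ratio $\mu>0$. If $\kappa\phi(\phi-2)<1$ and the injected energy exceeds an explicit threshold, then every hop succeeds and every orbit settles within $O(\mu)$ of the massless gait. If also $\kappa<\kappa_0\approx0.2172$, then every orbit converges to a single gait. If $\kappa\phi(\phi-2)\ge1$, or the injected energy is below the threshold, then some landing ends in a failed hop.

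## I. Introduction

Each footprint that a robot leaves in sand costs energy. The leg must replace that energy, but a harder push can deepen the footprint and increase the cost. A useful controller has to resolve this conflict after an unexpectedly high or low landing as well as in steady hopping.

In this work, we determine when a switched-compliance controller brings a vertically hopping monopod to the same gait from every touchdown energy. We settle the question for the massless-foot energy map. We then carry the answer over to soft-legged robots with a light foot, which may stop and restart many times during one stance.

### A. Background

Lynch et al. [1] describe hopping by a map from one touchdown energy to the next. For a massless foot they derive a closed form $\mathcal P_0$, whose negative values represent failed hops. Their main stability result [1, Theorem 1] states that a fixed point with eigenvalue $\Lambda$ attracts all of $[0,\infty)$ if

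$$\Lambda\ge0,\qquad\text{or}\qquad \min\mathcal P_0>0\ \text{ and }\ |\Lambda|<1 .$$

This leaves open whether a positive map can have an unstable gait. It also does not cover a foot with mass, for which [1] relies on simulations and experiments.

### B. Related Work

*1) Hopping on rigid ground:* Koditschek and Bühler [2] used unimodal maps and the Schwarzian derivative to prove essentially global stability for models of Raibert's hopper. They and Vakakis et al. [3] also found period doubling. More recently, Rozen-Levy et al. [4] used averaging to prove local stability of a hip-energized planar hopper.

*2) Hopping on deformable ground:* Lynch, Lynch, and Umbanhowar [5] studied landing on the ground model used here and observed repeated foot stops in simulation. Roberts and Koditschek [6] studied energy loss in repeated hopping. Chen et al. [7] report convergence from several drop heights in simulations on viscoelastic ground. The closest work is [1], to which the model, the controller, and the map $\mathcal P_0$ are due. We know of no later strengthening of its stability theorem.

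*3) Mathematical tools:* We use Coppel's convergence theorem [8], Glaeser's inequality for nonnegative functions [9], and monotone evolution equations [10]. The passage to positive foot mass needs its own argument. Sieber and Kowalczyk [11] showed, in a different class of nonsmooth systems, that arbitrarily small singular perturbations can destroy the stability of a periodic orbit.

### C. Statement of Contributions

We make three contributions.

1. For all parameter values, we give a necessary and sufficient condition for $\mathcal P_0$ to have a globally stable positive fixed point (Theorem 1). The hypothesis $|\Lambda|<1$ of [1] becomes a conclusion. We also show that the alternative hypothesis $\Lambda\ge0$ is insufficient in general, and we prove that it suffices when $\kappa\phi(\phi-2)<1$.
2. For $\phi>1$, $\kappa<1$, and sufficiently small $\mu>0$, we determine when every hop of the hybrid model succeeds, except at one threshold value of the injected energy. Above that threshold, which applies when $\kappa\phi(\phi-2)<1$, we bound the error of $\mathcal P_0$ at all energies and show that all orbits settle within $O(\mu)$ of its fixed point (Theorem 2(a),(c)).
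3. In that same regime, with the additional restriction $\kappa<\kappa_0\approx0.2172$, we prove global stability of a gait of the finite-mass model itself (Theorem 2(b)).

## II. Modeling

We use the dimensionless model of [1]. We abbreviate its $\varepsilon_{\rm TD}$, $\varepsilon_{\rm inj}$, and $\kappa_{\rm c}$ to $\varepsilon$, $E$, and $\kappa$. The parameters $E,\phi,\kappa$ are positive, and we set

$$k=\frac{\kappa}{1+\kappa},\qquad m=\frac{\mu}{1+\mu}.$$

### A. Terrain and Robot Model

The foot has mass $m$, depth $x$, and downward velocity $p$. The body has mass $1-m$ and downward velocity $V$. The compressive leg force is $f$. During compression,

$$
\begin{gathered}
(1-m)\dot V=(1-m)g-f,\qquad \dot f=\kappa(V-p),\qquad \dot x=p,\\
m\dot p=mg+f-x+\lambda,\qquad p\ge0,\quad\lambda\ge0,\quad\lambda p=0 .
\end{gathered}\tag{1}
$$

Dots denote derivatives in time $\tau$. Gravity is $g=1$, and we keep the symbol for a later rescaling. The ground force $x-\lambda$ equals the yield threshold $x$ while the foot moves (*yielding stance*) and is at most $x$ while the foot rests (*static stance*). At touchdown, $x=f=0$ and $V=p=v:=\sqrt{2\varepsilon}$.

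System (1) is a Lipschitz vector field minus the normal cone of the half-space $p\ge0$. Such a system has a unique forward solution from each point of the half-space [10]. Differentiation gives the energy balance

$$\frac{(1-m)V^2+mp^2+f^2/\kappa+x^2}{2}-gx-\frac{(1-m)gf}{\kappa}=\frac{v^2}{2}.\tag{2}$$

Let $\Delta$ denote the difference between two solutions with the same $g$. The left side below has derivative $2\Delta\lambda\,\Delta p\le0$, so

$$(1-m)(\Delta V)^2+m(\Delta p)^2+(\Delta f)^2/\kappa+(\Delta x)^2\le(\Delta v)^2.\tag{3}$$

### B. Controllers

*Injection* occurs at the first positive time with $V=p$. The controller adds spring energy $E$ by changing the leg force and stiffness to

$$f_+=\phi x-mg,\qquad \kappa_{\rm e}=\frac{f_+^2}{2E+f^2/\kappa}.\tag{4}$$

System (1), with $\kappa_{\rm e}$ in place of $\kappa$, then applies until liftoff. Liftoff occurs when the foot is at rest and the leg pulls it upward with more than its weight.

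The flight controller restores the unloaded leg and removes the relative velocity. It preserves the position and velocity of the center of mass. Each hop begins on undeformed ground.

## III. Hop-to-Hop Energy Map

For $\mu>0$, the next touchdown energy is

$$\mathcal P_\mu(\varepsilon)=\varepsilon+E-\frac{x_{\rm LO}^2}{2}-\frac{f_{\rm LO}^2}{2\kappa_{\rm e}}-\frac{m(1-m)V_{\rm LO}^2}{2},\tag{5}$$

where LO denotes liftoff. The last two terms are the energy removed in flight. A hop *succeeds* if liftoff occurs and (5) is nonnegative.

The massless-foot map of [1] is

$$\mathcal P_0(\varepsilon)=\varepsilon+E-\tfrac12y_0^2,\qquad y_0=x_0+\frac{2(\phi-1)x_0}{1+\kappa_{\rm e}},\tag{6}$$

where

$$x_0=1+\sqrt{1+2k\varepsilon},\qquad S=E+\frac{x_0^2}{2\kappa},\qquad \kappa_{\rm e}=\frac{\phi^2x_0^2}{2S}.$$

Here $x_0$ and $y_0$ are the foot depths before and after reyielding. In this map a force ratio below one is replaced by one, so we assume $\phi\ge1$ from now on. As in [1], success for this map means $\mathcal P_0(\varepsilon)\ge0$.

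**Definition 1 (Global Stability).** A fixed point is *globally stable* if, from every $\varepsilon\ge0$, all hops succeed and the touchdown energies converge to it.

Our analysis uses a normal form for (6). Define

$$B=\frac{1+\kappa\phi^2}{1+\kappa},\quad a=\frac1{1+\kappa\phi^2},\quad c=\frac{1-\kappa\phi(\phi-2)}{1+\kappa\phi^2},\quad h=\sqrt{\frac{2B}{kE}},$$

$$G(s)=B\,\frac{(1+as^2)(1+cs^2)^2}{(1+s^2)^2}.$$

The function $G$ does not depend on $E$. The coordinate $s=hx_0/2$ increases from $h$ to $\infty$ with $\varepsilon$.

**Lemma 1.** *The leg force after reyielding, $F_0=\phi x_0-\kappa_{\rm e}(y_0-x_0)$, satisfies*

$$F_0=y_0-(\phi-1)x_0=\phi x_0\frac{1+cs^2}{1+s^2},\qquad \mathcal P_0=\frac{F_0^2}{2\kappa_{\rm e}}-\frac{x_0}{k}.\tag{7}$$

*Consequently,*

$$\frac BE\,\varepsilon=N(s):=s^2-hs,\qquad \frac BE\,\mathcal P_0(\varepsilon)=Q(s):=G(s)-hs.\tag{8}$$

*Proof.* We have $S=E(1+as^2)$ and $\kappa_{\rm e}=(1-a)s^2/(1+as^2)$. Substitution gives both expressions for $F_0$. Multiplying $y_0+x_0=\phi x_0+F_0$ by $y_0-x_0=(\phi x_0-F_0)/\kappa_{\rm e}$ gives

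$$\tfrac12(y_0^2-x_0^2)=S-\frac{F_0^2}{2\kappa_{\rm e}}.$$

Together with $\varepsilon=x_0^2/(2k)-x_0/k$, this proves (7) and (8). ∎

Direct calculation gives $0<a<1$, $-1<c\le1$, and

$$B(1+a+2c)=4-k(\phi-2)^2\le4,\qquad B(1+c)\ge2.\tag{9}$$

With $r=(1+s^2)^{-1}$, we also have

$$G=\alpha s^2+\beta_0+\beta_1r+\beta_2r^2,\tag{10}$$

where

$$
\begin{aligned}
\alpha&=Bac^2<1,&\beta_0&=B[c^2+2ac(1-c)],\\
\beta_1&=B(1-c)[a(1-c)+2c(1-a)],&\beta_2&=B(1-a)(1-c)^2 .
\end{aligned}
$$

If $c>0$, the $\beta_i$ are nonnegative with sum $B$, and $G$ is a convex function of $s^2$.

## IV. Hop-to-Hop Energy Dynamics

### A. Negligible Foot Mass

We show that global stability is governed by the positivity condition

$$\mathcal P_0(0)>0\qquad\text{and}\qquad \mathcal P_0(\varepsilon)\ge0\ \text{ for all }\varepsilon\ge0.\tag{P}$$

#### 1) Fixed Points

**Lemma 2.** *Under* (P), *$c\ne0$ and $\mathcal P_0$ has exactly one fixed point $\varepsilon^*$. It is positive, its eigenvalue $\Lambda=\mathcal P_0'(\varepsilon^*)$ is less than one, and $\mathcal P_0(\varepsilon)-\varepsilon$ has the sign of $\varepsilon^*-\varepsilon$.*

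*Proof.* Fixed points correspond to roots of $G(s)-s^2$ in $[h,\infty)$. This function is positive at $h$ and tends to $-\infty$. It suffices to show that it has only one root there, and that the root is simple.

If $c>0$, then (10) shows that its derivative is negative for $s>0$. If $c=0$, then $G$ is bounded and $Q\to-\infty$, contrary to (P).

If $c<0$, then $G$ vanishes at $s_0=|c|^{-1/2}$, and (P) forces $s_0<h$. Thus $G-s^2$ has a root in each of $(0,s_0)$, $(s_0,h)$, and $(h,\infty)$. The algebra in Lemma 1 gives $G-s^2=B(1-y_0^2/(2E))$ for all $x_0>0$. Since $y_0>0$, the roots solve $y_0=\sqrt{2E}$, which is a cubic equation in $x_0$. The three roots are therefore simple, and there are no others. ∎

We write $s^*$ for the coordinate of $\varepsilon^*$.

#### 2) Eigenvalues

**Proposition 1.** *Under* (P), *$\mathcal P_0$ has no orbit of least period two, and $\Lambda>-1$.*

The proof is in Appendix A. Its idea is that positivity at high energies limits the overshoot at low energies.

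#### 3) Basins of Attraction

**Theorem 1.** *For any $E,\phi,\kappa>0$, the map $\mathcal P_0$ has a globally stable fixed point $\varepsilon^*>0$ if and only if* (P) *holds. In that case $|\Lambda|<1$.*

*Proof.* A negative value of $\mathcal P_0$ is a failed hop. If $\mathcal P_0(0)=0$, the orbit of zero does not approach a positive fixed point. Hence (P) is necessary.

Assume (P). By Lemma 2, $\mathcal P_0$ maps $[0,R]$ into itself for all large $R$. Coppel's theorem [8] states that if a continuous self-map of a compact interval has no point of least period two, then every orbit converges to a fixed point. Proposition 1 and Lemma 2 complete the proof. ∎

When $\kappa\phi(\phi-2)<1$, that is, $c>0$, the equation $G(s)=s^2$ has a unique positive root $s^*$, independent of $E$. Define

$$h_{\rm c}=\min_{s\ge s^*}\frac{G(s)}s,\qquad E_{\rm c}(\phi,\kappa)=\frac{2B}{kh_{\rm c}^2}.\tag{11}$$

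**Corollary 1.** *Suppose $\kappa\phi(\phi-2)<1$.*

1. *If $E>E_{\rm c}$, then $\min\mathcal P_0>0$ and the fixed point is globally stable.*
2. *If $E<E_{\rm c}$, then $\min\mathcal P_0<0$.*
3. *A positive fixed point with $\Lambda\ge0$ is globally stable.*

*Proof.* If $E>E_{\rm c}$, then $h<h_{\rm c}\le s^*$. We have $G(s)/s>s\ge h$ on $[h,s^*)$ and $G(s)/s>h$ on $[s^*,\infty)$. Thus $Q>0$, and $Q\to\infty$ because $\alpha>0$.

If $E<E_{\rm c}$, then $h>h_{\rm c}$. Either $h>s^*$, in which case $Q(h)<0$, or the minimizer in (11) lies in $[h,\infty)$ and $Q$ is negative there.

Finally, $\Lambda\ge0$ means $G'(s^*)\ge h$. Convexity in $s^2$ then gives $Q'\ge0$ on $[s^*,\infty)$. Since $Q>N\ge0$ on $[h,s^*)$, condition (P) holds. ∎

For example, when $\phi=1$ the threshold is $2$ for $\kappa\le1$ and $(1+\kappa)^2/(2\kappa)$ for $\kappa\ge1$.

*Remark.* The bound $\Lambda>-1$ is sharp. For $\phi=2$ and $\kappa\to\infty$, we have $G\to4/(1+s^2)^2$, $s^*\to1$, and $G'(s^*)\to-2$. Choosing $E>E_{\rm c}$ with $h\to0$ gives $\Lambda\to-1$.

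*Remark.* The clause "$\Lambda\ge0$" of [1, Theorem 1] fails without a parameter restriction. Take $\phi=10$, $\kappa=1$, and $E=200$. Then

$$y_0=x_0\,\frac{119x_0^2+7600}{101x_0^2+400}.$$

This exceeds $\sqrt{2E}=20$ at $x_0=2$ and $x_0=13$, and is below $20$ at $x_0=12$. On $[12,13]$ its derivative lies in $(0.7,0.8)$. Hence there is a fixed point with $\Lambda=1-10y_0'/(x_0-1)\in(0,1)$, although $\mathcal P_0(0)<0$. This force ratio is well above those in the experiments of [1].

### B. Finite Foot Mass

To treat all energies together, divide lengths, velocities, and forces by $\sqrt{1+2\varepsilon}$. The model keeps its form, with $E$ replaced by $g^2E$ and

$$g,v\ge0,\qquad g^2+v^2=1,\qquad x_0=g+\sqrt{g^2+kv^2}.\tag{12}$$

This parameter set is compact. The endpoint $g=0$ represents $\varepsilon=\infty$.

#### 1) Compression

Let $n_0\approx4.4934$ be the least positive solution of $\tan n=n$, and set

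$$\kappa_0=(1+n_0^2)^{-1/2}\approx0.2172.$$

**Lemma 3.** *Let $\kappa<1$. For small $\mu$, injection occurs, and immediately before it*

$$x=x_0+O(\mu),\qquad f=x_0+O(\mu),\qquad 0\le V=p=O(\sqrt\mu),$$

*uniformly on* (12).

**Lemma 4.** *Let $\kappa<\kappa_0$ and $g=1$, and let $v$ range over a compact interval in $(0,\infty)$. The values of $x-x_0$, $f-x_0$, and $\sqrt m\,V$ immediately before injection are Lipschitz functions of $v$, with constants tending to zero as $\mu\to0$.*

These lemmas are proved in Appendices B and C.

#### 2) Extension

**Lemma 5.** *Let $\phi>1$. Suppose $m$ is small and the value of $(x,f,\sqrt m\,V)$ before injection is near $(x_0,x_0,0)$. Then its value at the next foot stop is a smooth function of that value and of $(m,g)$. This function extends smoothly to $m=0$, where it sends $(x_0,x_0,0)$ to $(y_0,F_0,0)$.*

*Proof.* Set $U=\sqrt m\,V$, $Y=\sqrt m\,p$, and $\sigma=\tau/\sqrt m$, with time measured from injection. The yielding equations become

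$$x_\sigma=Y,\quad f_\sigma=\kappa_{\rm e}(U-Y),\quad U_\sigma=m\Big(g-\frac f{1-m}\Big),\quad Y_\sigma=mg+f-x .$$

These equations and (4) are smooth at $m=0$. Initially $Y=U\ge0$ and $Y_\sigma=(\phi-1)x>0$. For the limiting data,

$$Y=\frac{(\phi-1)x_0}{\sqrt{1+\kappa_{\rm e}}}\,\sin\big(\sqrt{1+\kappa_{\rm e}}\,\sigma\big).$$

The first positive zero is simple, and there $x=y_0$ and $f=F_0$. The implicit function theorem applies. ∎

#### 3) Basins of Attraction

**Theorem 2.** *Fix $E>0$, $\phi>1$, and $0<\kappa<1$.*

(a) *Suppose $\kappa\phi(\phi-2)<1$ and $E>E_{\rm c}$. There are $C,\mu_0>0$ such that, for $0<\mu<\mu_0$ and every $\varepsilon\ge0$, the hop succeeds and*

$$|\mathcal P_\mu(\varepsilon)-\mathcal P_0(\varepsilon)|\le C\mu(1+\varepsilon),\qquad \limsup_{j\to\infty}|\mathcal P_\mu^j(\varepsilon)-\varepsilon^*|\le C\mu.\tag{13}$$

(b) *If also $\kappa<\kappa_0$, then for all sufficiently small $\mu>0$ the map $\mathcal P_\mu$ has a globally stable fixed point, near which it is a contraction.*

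(c) *Suppose instead that $\kappa\phi(\phi-2)\ge1$, or that $\kappa\phi(\phi-2)<1$ and $E<E_{\rm c}$. Then there is a touchdown energy from which the hop fails for all sufficiently small $\mu>0$.*

*Proof.* By Lemmas 3 and 5, the first foot stop after injection has

$$x=y_0+O(\mu),\qquad f=F_0+O(\mu),\qquad V=O(\sqrt\mu),\tag{14}$$

uniformly on (12).

**(a)** We first check that $F_0>2g$. For finite $\varepsilon$, use the original units. If $\kappa_{\rm e}<1$, then

$$F_0=x_0\Big[1+(\phi-1)\frac{1-\kappa_{\rm e}}{1+\kappa_{\rm e}}\Big]>x_0\ge2 .$$

If $\kappa_{\rm e}\ge1$, then (7) and Corollary 1 give $F_0>0$ and $F_0^2>2x_0/k>4$. At $g=0$, the scaled force is $\phi c\sqrt k>0$. By compactness, $F_0-2g$ has a positive lower bound on (12).

After the stop, $f$ oscillates about $(1-m)g$ with amplitude $F_0-g+O(\mu)$. The ground does not yield again, because $y_0-F_0=(\phi-1)x_0$ is bounded away from zero. The amplitude exceeds $g$, so $f$ crosses $-mg$ and liftoff occurs, with $V=O(1)$. The last two terms of (5) are therefore $O(\mu)$.

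Undoing the scaling gives the first bound in (13). Since $\min\mathcal P_0>0$ and $\mathcal P_0(\varepsilon)/\varepsilon\to\alpha\in(0,1)$, every hop succeeds for small $\mu$. The same limit gives an $R$, independent of small $\mu$, such that $\mathcal P_\mu(\varepsilon)\le(1+\alpha)\varepsilon/2$ for $\varepsilon\ge R$. Thus every orbit enters $[0,R]$.

By Theorem 1, there is a compact interval $I\subset(0,\infty)$ centered at $\varepsilon^*$ on which $|\mathcal P_0'|\le\gamma<1$. The preimages of $\operatorname{int}I$ under the iterates of $\mathcal P_0$ form an increasing open cover of $[0,R]$. Hence $\mathcal P_0^j([0,R])\subset\operatorname{int}I$ for some $j$. By the first bound in (13), $\mathcal P_\mu^j([0,R])\subset I$ for small $\mu$. On $I$,

$$|\mathcal P_\mu(\varepsilon)-\varepsilon^*|\le\gamma|\varepsilon-\varepsilon^*|+O(\mu).$$

So $I$ is invariant, and the second bound in (13) follows.

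**(b)** Take $g=1$ and $\varepsilon\in I$. In terms of $(x,f,U)$ at the foot stop, we have $x_{\rm LO}=x$, $f_{\rm LO}=-m$, and

$$mV_{\rm LO}^2=U^2+m\,\frac{(f-1+m)^2-1}{(1-m)\kappa_{\rm e}}.$$

By Lemma 5, (5) is therefore a smooth function of $\varepsilon$, $m$, and the value of $(x,f,\sqrt m\,V)$ before injection. At $m=0$ and $(x_0,x_0,0)$ it equals $\mathcal P_0$. Lemmas 3 and 4 now show that the Lipschitz constant of $\mathcal P_\mu-\mathcal P_0$ on $I$ tends to zero. Hence $\mathcal P_\mu$ is a contraction of $I$, and every orbit enters $I$ by (a).

**(c)** If $c=0$, or if $c>0$ and $E<E_{\rm c}$, choose $\varepsilon$ with $\mathcal P_0(\varepsilon)<0$. Should liftoff occur, (5) and (14) give $\mathcal P_\mu(\varepsilon)\le\mathcal P_0(\varepsilon)+O(\mu)<0$.

If $c<0$, choose $\varepsilon$ so large that $F_0<0$. By (14), the foot lifts off as soon as it stops. The center of mass then has kinetic energy $O(\mu)$ and lies $x_0/k+O(\mu)$ below its touchdown height. The hop fails. ∎

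## V. Discussion

### A. Robustness

When $\kappa\phi(\phi-2)<1$, the single inequality $E>E_{\rm c}$ certifies global stability of the massless gait, whether convergence is monotonic or oscillatory. Theorem 2(b) extends this certificate to light feet when $\phi>1$ and $\kappa<\kappa_0$. That range includes the value $\kappa=0.1$ used in many examples of [1].

The chaotic hopping simulated in [1] is consistent with these results. It occurs at $\phi=2$, $\kappa=0.25$, and $E\approx11.9$. For these $\phi$ and $\kappa$, taking $s=2$ in (11) gives $E_{\rm c}>21$.

### B. Role of the Hypotheses

Lemma 3 is false for $\kappa>1$. For fixed $v>0$, equation (19) below gives $p=kV+(1-k)v\cos\theta+O(\sqrt\mu)$ in the first yielding interval, where $\theta$ is the fast time. When $k>1/2$, the foot cannot stop while $V\ge v-o(1)$, and $p$ meets $V$ by the time $V$ has fallen to $v-O(\sqrt\mu)$. Foot vibration thus triggers injection while the body is still descending.

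The number $\kappa_0$ is the least stiffness ratio at which $p$ can meet $V$ tangentially in the limiting problem of Appendix C. We do not claim that global convergence fails above it.

## VI. Conclusion

Positivity alone characterizes global stability of a positive-energy gait of the massless-foot map. For $\phi>1$, $\kappa<\kappa_0$, and $\kappa\phi(\phi-2)<1$, the resulting energy threshold also separates global stability from failure for sufficiently light feet.

We have not obtained a numerical bound on the admissible foot mass. The finite-mass theorem does not cover $E=E_{\rm c}$, $\phi\le1$, or $\kappa\ge1$. For $\kappa_0\le\kappa<1$, it gives convergence only to an $O(\mu)$ band.

## Appendix

### A. Proof of Proposition 1

It suffices to exclude period-two orbits and the case $\Lambda=-1$. Indeed, if $\Lambda<-1$, then $\mathcal P_0^2(\varepsilon)<\varepsilon$ just below $\varepsilon^*$, while $\mathcal P_0^2(0)\ge0$. This produces a period-two point in $[0,\varepsilon^*)$.

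A period-two orbit has coordinates $s_1<s^*<s_2$ with

$$Q(s_1)=N(s_2),\qquad Q(s_2)=N(s_1).\tag{15}$$

Put $\delta=a+2c$.

**Case 1: $c<0$.** By the proof of Lemma 2, $h>|c|^{-1/2}$, so $G'>0$ on $[h,\infty)$. Then $\mathcal P_0'=(G'-h)/(2s-h)>-1$ everywhere, which excludes both possibilities.

**Case 2: $c>0$ and $\delta\ge2/3$.** We first show that $G''\le2$. Elementary maximization gives

$$r''=(6s^2-2)r^3\le\tfrac12,\qquad (r^2)''=(20s^2-4)r^4\le\tfrac54 .$$

Thus $G''\le BT$, where $BT=2\alpha+\beta_1/2+5\beta_2/4$. By (9), it suffices to prove $2T\le1+\delta$. Expanding gives $1+\delta-2T=(1-a)d_0+ad_1$, with

$$d_0=-\tfrac32+5c-\tfrac12c^2,\qquad d_1=(1-c)(1+5c).$$

Both are nonnegative for $1/3\le c\le1$. For $c<1/3$, we have $d_1>d_0$ and $a\ge2/3-2c$, so

$$(1-a)d_0+ad_1\ge\tfrac16-\tfrac23c-\tfrac32c^2+9c^3\ge\tfrac7{162}.$$

The last minimum is attained at $c=2/9$. Hence $Q''=G''\le2$.

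We now use Glaeser's argument [9]. If $Q'(s)<0$, then

$$0\le Q\big(s-Q'(s)/2\big)\le Q(s)-Q'(s)^2/4 .$$

Thus $Q'\ge-2\sqrt Q$ everywhere, whereas $N'=\sqrt{4N+h^2}>2\sqrt N$. At $s^*$ this gives $\Lambda>-1$. Since $Q$ has finitely many zeros, it also shows that $\sqrt N+\sqrt Q$ is strictly increasing, which excludes (15).

**Case 3: $c>0$ and $\delta<2/3$.** Suppose that (15) holds, or that $\Lambda=-1$ and $s_1=s_2=s^*$. Set

$$\Sigma=2+s_1^2+s_2^2,\qquad \Pi=(1+s_1^2)(1+s_2^2),\qquad \zeta=\frac{2h}{s_1+s_2}.$$

The sum of the equations (15) is $G(s_1)+G(s_2)=s_1^2+s_2^2$. By (10), this sum and the divided difference of (15) read

$$
\begin{aligned}
(1-\alpha)(\Sigma-2)&=2\beta_0+\beta_1\Sigma/\Pi+\beta_2(\Sigma^2-2\Pi)/\Pi^2,\\
1+\alpha-\zeta&=\beta_1/\Pi+\beta_2\Sigma/\Pi^2 .
\end{aligned}
$$

When $s_1=s_2$, the second equation is the condition $\Lambda=-1$. Substituting it into the first gives

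$$K:=\beta_2/\Pi=1+\beta_0+(\Sigma-1)\alpha-\frac{h\Sigma}{s_1+s_2}.$$

We have $\Sigma\ge2\sqrt\Pi$ and $\beta_1/\beta_2\ge\delta$. By (9), we also have $\beta_2\le Be^{-\delta}\le4/(1+\delta)^2$. The second equation and convexity of $K^{3/2}$ therefore imply

$$1+\alpha\ge\delta K+(1+\delta)K^{3/2}\ge1+2\delta+\tfrac12(3+5\delta)(K-1).\tag{16}$$

We obtain a contradiction by bounding $K$ from below.

*A bound on $h$.* The arithmetic–geometric mean inequality gives $\alpha\le B\delta^3/27$ and

$$G(2)\le B(1+4\delta/3)^3/25<B<4 .$$

Hence $h<s^*<2$, and $G\le B$ on $[0,2]$ by convexity in $s^2$. Now use $Q(3/\delta)\ge0$, together with $\beta_1\le B\delta$ and $\beta_2\le B$:

$$h\le\frac{\beta_0\delta}3+B\delta\Big(\frac\delta9+\frac{\delta^3}{27}+\frac{\delta^4}{243}\Big)\le\frac{\beta_0\delta}3+0.086\,B\delta .$$

In particular, $h<B\delta/2$ and $3h-\beta_0\le0.258\,B\delta$.

*Location of the orbit.* We have $N(s_2)=Q(s_1)\le B$, while $N(2)=4-2h>4-B\delta\ge B$. Thus $s_2<2$.

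Also $s_1+s_2\ge1$. Otherwise $s_1\le1/2$, $s_2\le1$, and $s_1^2+s_2^2<1$. Since $c<1/3$, (9) gives $B>3/2$. The bound $G\ge Br^2$ would then give $G(s_1)+G(s_2)\ge\frac32(\frac{16}{25}+\frac14)>1$, a contradiction.

The convex function $\Sigma-3(s_1+s_2)$ is nonpositive at $(0,1)$, $(0,2)$, $(2,2)$, and $(\frac12,\frac12)$. These are the vertices of the region containing $(s_1,s_2)$, so $\Sigma\le3(s_1+s_2)$.

*The contradiction.* It follows that $K-1\ge\alpha+\beta_0-3h\ge\alpha-0.258\,B\delta$. Inserting this in (16) gives

$$2\le0.258\cdot\frac{(3+5\delta)B}2\le0.258\cdot\frac{2(3+5\delta)}{1+\delta}\le0.258\cdot7.6<2,$$

which is impossible. ∎

### B. Proof of Lemma 3

Note that $k<1/2$. Introduce

$$\omega^2=\frac{1+\kappa}m,\qquad\theta=\omega\tau,\qquad b=\frac1\omega\Big(\frac f{1-m}-g\Big),\qquad q=\frac{mg+f-x}{m\omega}.$$

With primes denoting $\theta$-derivatives, (1) becomes

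$$V'=-b,\quad b'=k\mu(V-p),\quad q'=kV-p,\quad p'=\begin{cases}q&\text{(yielding)},\\0&\text{(static)}.\end{cases}\tag{17}$$

Initially $V=p=v$ and $q=-b=g/\omega$. Static stance has $p=0$ and $q\le0$, and ends in a *restart* when $q=0$. We allow static intervals of length zero. All estimates below concern times up to injection.

Let $D=V-p$ and $\Omega^2=1+k\mu$. In the first yielding interval, $D''+\Omega^2D=(1-k)V$ and $D(0)=D'(0)=0$. Therefore

$$
\begin{aligned}
D(\theta)&=\frac{1-k}\Omega\int_0^\theta V(t)\sin\Omega(\theta-t)\,dt\\
&=\frac{1-k}{\Omega^2}\Big[v(1-\cos\Omega\theta)+\int_0^\theta V'(t)\big(1-\cos\Omega(\theta-t)\big)dt\Big].
\end{aligned}\tag{18}
$$

So $D>0$ just after touchdown. Until injection, $V>p\ge0$, $b$ is strictly increasing, and $V$ is concave. By (2), $V,p,f,x=O(1)$, so $b=O(1/\omega)$.

After a restart at $\theta_0$, we have $p=k\int_{\theta_0}^\theta V(t)\sin(\theta-t)\,dt$. The foot therefore moves for at least a $\theta$-time $\pi$ unless injection intervenes, and events cannot accumulate.

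**Step 1: yielding intervals.** Put $z=(p-kV)+i(q+kb)$. While the ground yields, $z'=-iz+ikb'$. Hence, within one yielding interval,

$$\big|z(\theta)-z(\theta_0)e^{-i(\theta-\theta_0)}\big|\le k\big(b(\theta)-b(\theta_0)\big)=O(1/\omega).\tag{19}$$

Call a time *early* if it lies in the first yielding interval and $\theta<2\pi$. At early times, $|z|\le(1-k)V+O(1/\omega)$. We claim that at all other times in a closed yielding interval,

$$|z|\le kV+O(1/\omega).\tag{20}$$

Over a $\theta$-time $2\pi$, $V$ changes by $O(1/\omega)$. If the interval has lasted at least $2\pi$, then (19) gives a time in the preceding period with $\operatorname{Re}z=-|z(\theta)|+O(1/\omega)$. Since $p\ge0$ there, (20) follows. Otherwise the interval began less than $2\pi$ earlier at a restart, where $|z|=k\sqrt{V^2+b^2}$. Again (20) follows.

In particular, $q=O(V+1/\omega)$ at all yielding times.

**Step 2: static intervals.** Let a static interval begin with values $V_1,q_1$. Since $q'=kV$ and $q\le0$, we have $\int V\,d\theta\le|q_1|/k$ over the interval. From $(V^2)'=-2bV$ we get

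$$|V^2-V_1^2|=O\big((V_1+1/\omega)/\omega\big),$$

and so $|V-V_1|=O(1/\omega)$. As $|q|$ decreases in static stance, the bound $q=O(V+1/\omega)$ holds throughout compression.

**Step 3: injection occurs.** We now have $x-f=O(1/\omega)$. The body drop $d=x+f/\kappa$ thus satisfies $\ddot d=g-kd+O(1/\omega)$. For bounded $\tau$,

$$V=v\cos(\sqrt k\,\tau)+\frac g{\sqrt k}\sin(\sqrt k\,\tau)+O(1/\omega).$$

This would be negative at $\tau=5\pi/(4\sqrt k)$. Injection therefore occurs earlier, at some $\theta_*=O(\omega)$.

**Step 4: $b(\theta_*)>0$.** Suppose not. Then $V$ is strictly increasing up to $\theta_*$, so $p=V>0$ there. The second form of (18) excludes the first yielding interval. The current interval thus began at a restart.

Put $\varrho=\sqrt{V^2+b^2}$. It is nondecreasing, because $(\varrho^2)'=-2b(V-k\mu D)\ge0$. At the restart, $|z|=k\varrho$. The subsequent increase of $b$ is at most $k\mu\theta_*V(\theta_*)=O(\varrho(\theta_*)/\omega)$. By (19), $|z|\le(k+O(1/\omega))\varrho$ at $\theta_*$.

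On the other hand, $D=0$ and $D'=-b-q\le0$ at $\theta_*$. Hence $\operatorname{Re}z=(1-k)V$ and $\operatorname{Im}z\ge(1-k)|b|$. This gives $|z|\ge(1-k)\varrho$, which contradicts $k<1/2$ for large $\omega$.

**Step 5: $\theta_*$ is not early.** Otherwise $f=O(1/\omega)$ at injection. Step 4 then gives $g=O(1/\omega)$ and $v=1-o(1)$. By (19),

$$p=k+(1-k)\cos\theta+o(1)\qquad(0\le\theta\le\theta_*).$$

This would be negative at $\theta=\pi/\Omega$, so $\Omega\theta_*<\pi$. The first form of (18) now gives $D(\theta_*)>0$, a contradiction.

**Step 6: the state at injection.** If the foot is at rest, then $V=0$. Otherwise (20) gives $(1-k)V\le kV+O(1/\omega)$. In both cases

$$V=O(1/\omega),\qquad q=O(1/\omega)\qquad\text{at }\theta_*.\tag{21}$$

Thus $f-x=O(m)$, and (2) becomes $(x-g)^2=g^2+kv^2+O(m)$. Step 4 gives $x-g\ge-O(m)$, and $g^2+kv^2\ge k$. Therefore $x=x_0+O(m)$. ∎

### C. Proof of Lemma 4

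The estimates of Appendix B hold in the original units, because $v$ is bounded. System (17) is invariant under multiplication of $(V,b,p,q)$ by a positive constant. Up to scale, the motion after a restart with $b>0$ depends only on $\mu$ and the ratio $n=V/b$. We show that successive restarts contract perturbations of $n^2$.

**Step 1: the restart map.** Set $\mu=0$ in (17) and start from $(V,b,p,q)=(n,1,0,0)$. Until the foot stops,

$$V=n-\theta,\qquad p=k\big[n(1-\cos\theta)-\theta+\sin\theta\big].\tag{22}$$

The foot stops before $\theta=2\pi$. For $n\ge20$, $p$ is positive on $(0,3\pi/2]$ and has negative derivative on $[3\pi/2,2\pi)$. The stop is then a simple zero $\vartheta\in(3\pi/2,2\pi)$.

In static stance $q+kV^2/2$ is constant. So the ratio $T_0(n)$ at the next restart satisfies

$$T_0(n)^2=(n-\vartheta)^2+2(n\sin\vartheta-1+\cos\vartheta).$$

The last term lies in $[-2n-2,0]$, which gives $n-8\le T_0(n)\le n-4$. No injection intervenes, since $k<0.18$ and $p\le2kn<n-8\le V$.

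By the stop equation $n(1-\cos\vartheta)=\vartheta-\sin\vartheta$, the expression for $T_0^2$ has partial derivatives $0$ in $\vartheta$ and $2n\cos\vartheta$ in $n$. Therefore

$$0<\frac{d(T_0^2)}{d(n^2)}=\cos\vartheta=1-\frac{\vartheta-\sin\vartheta}n<1-\frac4n .$$

The stop and the next restart are transversal. Hence the restart map $T_\mu$ converges to $T_0$ in $C^1$ on bounded subsets of $[20,\infty)$. On any such set, for small $\mu$, no injection intervenes and

$$n-9\le T_\mu(n)\le n-3,\qquad\Big|\frac{d(T_\mu^2)}{d(n^2)}\Big|\le1-\frac3n.\tag{23}$$

**Step 2: injection is transversal.** Keep $\mu=0$. Suppose injection occurs during, or at the end of, a yielding interval that began with ratio $n>0$. Then $D'=-1-q\le0$ from the left. If equality holds, then $z=(1-k)(V-i)$. Since also $z=-k(n-i)e^{-i\theta}$, we obtain

$$V+i=-\kappa(n+i)e^{i\theta},\qquad V\ge0,\qquad\theta=n-V\in(0,2\pi).$$

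Taking moduli and arguments gives

$$\kappa^2=\frac{1+V^2}{1+n^2},\qquad n-\arctan n=V-\arctan V+\pi .$$

Along the curve defined by the second equation,

$$\frac d{dV}\log\frac{1+V^2}{1+n^2}=\frac{2V}{1+V^2}\Big(1-\frac Vn\Big)\ge0,$$

and $n=n_0$ at $V=0$. Thus equality requires $\kappa\ge\kappa_0$.

For $\kappa<\kappa_0$, then, either $q>-1$ at injection, or $q\le-1$ and injection lies inside a static interval.

Continue (17) slightly past injection. Since $\Delta\lambda\,\Delta p\le0$, Gronwall's inequality gives Lipschitz dependence on the initial state and on $\mu\ge0$ over bounded $\theta$-intervals. In the first alternative, nearby solutions have $D'\in\{-b-q,-b\}$ bounded above by a negative constant near injection. In the second, nearby solutions are also static there, and $D'=-b$.

In either case the first zero of $D$ is locally Lipschitz in $n$, uniformly for small $\mu$. By compactness, the injection values

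$$\nu_1=V/b,\qquad\nu_2=q/b$$

are bounded Lipschitz functions of a restart ratio $n\in[10,21]$, uniformly for small $\mu$.

**Step 3: late restarts exist.** Return to the motion from touchdown. When $V\le v/2$, concavity and $\theta=O(\omega)$ show that $\omega b$ is bounded below by a positive constant. It is also bounded above.

A yielding interval starts with $|z|\ge kV$. If it ends with $V\le v/2$, its end is not early, so (19) and (20) show that it lowers $V$ by only $O(1/\omega)$. Static intervals also lower $V$ by only $O(1/\omega)$.

Fix a large number $L$. Working backward from (21), we find for small $\mu$ a restart with $L\le\omega V\le2L$. By Step 1, the next restart follows a static interval of positive length. Its ratio $n$ is comparable to $L$, with constants independent of $L$, $v$, and $\mu$.

**Step 4: dependence on touchdown velocity.** Fix $\mu$ and perturb $v$ by a sufficiently small $\Delta v$. The perturbed foot is also static at the midpoint of that static interval, and it restarts at a nearby time. No injection has occurred earlier: up to this time $\omega V$ is at least a constant multiple of $L$, which is incompatible with (21) for large $L$.

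By (3), the two restart depths satisfy $|\Delta x|\le|\Delta v|$. At a restart, $p=0$ and $f=x-m$. So (2) expresses $V^2$ as a polynomial in $(v,x)$ with bounded coefficients, and $\omega b=(x-1)/(1-m)$. Consequently,

$$|\Delta(n^2)|=O(\omega^2)\,|\Delta v|,$$

with a constant independent of $L$.

Iterate $T_\mu$ until the ratio first lies in $[11,20)$. By (23), successive ratios $n_j$ differ by at most $9$. The derivative of the final $n^2$ with respect to the initial one is thus at most

$$\prod_j(1-3/n_j)=O(L^{-1/3})$$

in absolute value. Step 2 now gives, at every $v$,

$$\limsup_{\Delta v\to0}\frac{|\Delta\nu_i|}{|\Delta v|}=O(\omega^2L^{-1/3}).$$

A uniform pointwise bound of this kind is a Lipschitz bound on an interval. Since $m\omega^2=1+\kappa$ and $L$ is arbitrary, the functions $m\nu_1$, $m\nu_1^2$, and $m\nu_2$ tend to zero together with their Lipschitz constants.

**Step 5: the state at injection.** With $H=f/(1-m)-1$, the definitions give

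$$x=f+m-m\nu_2H,\qquad V^2=\frac{m\nu_1^2H^2}{1+\kappa},\qquad\sqrt m\,V=\frac{m\nu_1H}{\sqrt{1+\kappa}}.$$

Substitute these and $p=V$ into (2). The result is an equation for $f$ that is smooth in $(v,m,m\nu_1^2,m\nu_2)$. When the last three arguments vanish, it reads $f^2-2f=kv^2$ and has the simple root $x_0$. Lemma 3 selects this root.

The implicit function theorem and Step 4 show that the Lipschitz constant of $f-x_0$ tends to zero. The displayed formulas give the same conclusion for $x-x_0$ and $\sqrt m\,V$. ∎
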